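# Optimal sampling for phase retrieval on vector bundles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A moving Parseval frame which does phase retrieval on each fiber determines a section of a vector bundle, up to a pointwise phase, from the magnitudes of its frame coefficients. Favazza, Frank, Freeman, Ghoreishi, King, and Randrianarivony showed that finitely many sampling points suffice for approximate recovery. We determine how many are needed, up to constant factors. We work with smooth bundles and frames over a closed $d$-dimensional manifold, a Hölder ball of sections of any order $s>0$, deterministic methods, uniform error $\varepsilon$, and noise bounded by a small multiple of $\varepsilon$. For real bundles the answer is $\varepsilon^{-d/s}$. For complex bundles, exact data, and points fixed in advance, it is $\varepsilon^{-\alpha}$ with $\alpha=\max\{\frac ds,\frac{d-1}{s}+\frac{2}{s+1},\frac{2d}{s+2}\}$, which exceeds $d/s$ whenever $s>1$. We also find the sharp dependence on the noise, and we show that a bounded number of adaptive rounds restores the order $\varepsilon^{-d/s}$ for complex bundles.**

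***Index Terms*—Moving Parseval frames, phase retrieval, optimal recovery, adaptive sampling.**

## I. Introduction

Let $H$ be a Hilbert space over $\mathbb K\in\{\mathbb R,\mathbb C\}$. A family $(f_i)_{i=1}^k$ in $H$ is a **Parseval frame** if $\sum_i|\langle a,f_i\rangle|^2=\|a\|^2$ for all $a\in H$. It **does phase retrieval** if the numbers $|\langle a,f_i\rangle|$ determine $a$ up to a unimodular scalar [1], [3]. The natural distance for this problem is
$$d_\sim(a,b)=\min_{|\lambda|=1}\|a-\lambda b\|.$$

A **moving Parseval frame** for a vector bundle $\pi:E\to M$ is a family of sections which is a Parseval frame in each fiber [2], [8]. Throughout, $M$ is a compact Riemannian manifold without boundary of dimension $d\ge1$, and $E$ is a smooth $\mathbb K$-bundle of positive rank with a smooth inner product. We fix a smooth moving Parseval frame $(f_i)_{i=1}^k$ which does phase retrieval on every fiber. Such a frame always exists: embed $E$ isometrically in a trivial bundle, and project onto the fibers a constant Parseval frame which does phase retrieval.

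The sampling problem in this setting was introduced in [7]. Theorem 3 of that paper approximates the operator field $ff^*$ to any prescribed accuracy from the magnitudes $|\langle f(x_j),f_i(x_j)\rangle|$ at finitely many points, under a bound on its modulus of continuity. It does not estimate the number of points, allow for noise, or make use of higher smoothness. We address all three, and we measure the error in the stronger sense
$$d_\infty(f,g)=\sup_{x\in M}d_\sim(f(x),g(x)).$$

Let $\Omega=[-2,3]^d$. Fix finitely many smooth coordinate maps $\kappa$, each defined on an open cube containing $\Omega$, such that the sets $\kappa([0,1]^d)$ cover $M$.

**Definition 1.** *Let $s>0$ and $m=\lceil s\rceil-1$. Let $U^s$ be the set of functions $u:\Omega\to\mathbb K$ whose partial derivatives of order at most $m$ are bounded by $1$, and whose partial derivatives of order $m$ are $(s-m)$-Hölder with constant $1$. The **Hölder ball** $\mathcal F^s$ consists of the sections $f$ for which every coefficient function $\langle f,f_i\rangle\circ\kappa$ lies in $U^s$.*

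**Definition 2.** *A **sample** of $f$ at $x\in M$ with noise level $\eta\ge0$ is a list of $k$ numbers, the $i$th of which is within $\eta$ of $|\langle f(x),f_i(x)\rangle|$. We let $N^{\rm fix}(\varepsilon,\eta)$ be the least number of points, chosen in advance, from whose samples a deterministic method can return a section $g$ with $d_\infty(f,g)\le\varepsilon$, for every $f\in\mathcal F^s$ and all admissible noise. We define $N^{\rm ad}(\varepsilon,\eta)$ in the same way, except that each point may depend on the earlier samples.*

Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $s$, the bundle, the frame, and the charts.

**Theorem 1.** *Let $s>0$. There is $c>0$ such that the following hold whenever $0<\varepsilon\le c$ and $0\le\eta\le c\varepsilon$.*

1. *If $\mathbb K=\mathbb R$, then $N^{\rm fix}(\varepsilon,\eta)\asymp N^{\rm ad}(\varepsilon,\eta)\asymp\varepsilon^{-d/s}$.*
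2. *If $\mathbb K=\mathbb C$, then*
$$N^{\rm fix}(\varepsilon,\eta)\asymp\varepsilon^{-\frac ds}+\varepsilon^{-\frac{d-1}{s}}\Big(\varepsilon^{-\frac2{s+1}}+\frac{\eta}{\varepsilon^2}\Big)+\varepsilon^{-\frac{2d}{s+2}}+\Big(\frac{\sqrt\eta}{\varepsilon}\Big)^d.\tag{1}$$
3. *If $\mathbb K=\mathbb C$, then $N^{\rm ad}(\varepsilon,\eta)\asymp\varepsilon^{-d/s}$. This order is attained by choosing the points in a number of rounds which depends only on $d$ and $s$.*

Our methods return any member of $\mathcal F^s$ which is consistent with the data. We count samples only, and make no claim about running time.

When the phases are available, the order $\varepsilon^{-d/s}$ is classical; see [10] for scattered data on manifolds. For such linear problems, adaptation does not improve the order [11]. Phaseless sampling has been studied for real bandlimited functions and shift-invariant spaces [5], [16], and the complexity of absolute value information is considered in [12]. In [13], adaptation reduces the number of nodes for exact phaseless interpolation of real polynomials by a factor of about two. Norming inequalities for $|p|^2-|q|^2$ are central to [6], and we start from an elementary inequality of that kind. The difficulty here is the passage to $|p|-|q|$ near zeros, where square roots are known to lose regularity [14]. To our knowledge, parts 2 and 3 of Theorem 1 are new even for a trivial line bundle.

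## II. Sampling on dense sets

We first reduce to scalar functions. The following uniform stability estimate is Proposition 1 of [7]. We include a version of the usual lifting argument.

**Lemma 1.** *For all $x\in M$ and $a,b\in\pi^{-1}(x)$,*
$$d_\sim(a,b)\lesssim\max_i\big||\langle a,f_i(x)\rangle|-|\langle b,f_i(x)\rangle|\big|.$$

*Proof.* By the spectral theorem, $aa^*-bb^*$ can be rewritten in the same form with $a\perp b$. The operators of this form with Hilbert–Schmidt norm one, taken over all fibers, form a compact set. By phase retrieval, none of them is orthogonal to every $f_if_i^*$. Hence
$$\|aa^*-bb^*\|_{HS}\lesssim\max_i\big||\langle a,f_i\rangle|^2-|\langle b,f_i\rangle|^2\big|.\tag{2}$$
Rotate $b$ so that $\langle a,b\rangle\ge0$. Since $2(aa^*-bb^*)=(a-b)(a+b)^*+(a+b)(a-b)^*$, the left side of (2) is at least
$$2^{-1/2}\|a-b\|\,\|a+b\|\ge\tfrac12\|a-b\|(\|a\|+\|b\|).$$
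The right side is at most $\|a\|+\|b\|$ times the maximum in the statement. □

Inequality (2) uses only continuity of the frame, and it already quantifies the setting of [7, Theorem 3]. Let two fields of positive operators of rank at most one, viewed as $k\times k$ matrices through the frame, have modulus of continuity at most $\omega$. If their diagonals agree on a $\delta$-dense set, then the fields differ uniformly by $O(\omega(\delta))$.

For scalar functions $u,v$ we write
$$\Delta_{u,v}=\big||u|-|v|\big|,\qquad S_{u,v}=|u|+|v|,$$
and we omit the subscripts when they are clear. If two members of $\mathcal F^s$ are consistent with the same data, then corresponding coefficient functions $u,v\in U^s$ satisfy $\Delta_{u,v}\le2\eta$ at the sampling points. By Lemma 1, it suffices to bound $\Delta_{u,v}$ on $[0,1]^d$.

We use three elementary facts. First, on a cube of half-side $r$, a function in $U^s$ differs by $O(r^s)$ from its Taylor polynomial of degree $m$ at the center.

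Second, Markov's inequality gives $\theta_0=\theta_0(d,m)>0$ with the following property. If $Q$ is a cube of half-side $r$ and dimension at most $d$, and $X\subseteq Q$ is $\theta_0r$-dense, then
$$\|P\|_Q:=\max_Q|P|\le2\sup_X|P|\quad\text{whenever }\deg P\le2m.\tag{3}$$

Third, for nonnegative numbers,
$$\Delta\le S\ \text{ and }\ \Delta S\le D(S+A)\quad\Longrightarrow\quad\Delta\le D+\sqrt{DA}.\tag{4}$$
Indeed, the hypotheses give $\Delta^2\le D\Delta+DA$.

**Lemma 2.** *Let $Q\subseteq\Omega$ be a cube, or a segment parallel to an axis, with center $y$ and half-side $r\le1$. Let $u,v\in U^s$ satisfy $\Delta_{u,v}\le2\eta$ on a $\theta_0r$-dense subset $X$ of $Q$. Put $D=r^s+\eta$, and let $A$ be the sum of the oscillations of $u$ and $v$ on $Q$. Then*
$$\Delta_{u,v}(y)\lesssim\begin{cases}D&\text{if }\mathbb K=\mathbb R,\\ D+\sqrt{DA}&\text{if }\mathbb K=\mathbb C.\end{cases}$$

*Proof.* Let $p,q$ be the Taylor polynomials at $y$, so that $\Delta_{p,q}\lesssim D$ on $X$.

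In the real case, $\Delta_{p,q}=\min\{|p-q|,|p+q|\}$. The norm of a product of polynomials of bounded degree is comparable to the product of their norms, by compactness. Thus (3) gives
$$\|p-q\|_Q\|p+q\|_Q\lesssim\sup_X|p^2-q^2|\lesssim D\max\{\|p-q\|_Q,\|p+q\|_Q\}.$$
The smaller of the two norms is therefore $O(D)$, and it bounds $\Delta_{u,v}(y)$.

In the complex case, $|p|+|q|\lesssim S_{u,v}(y)+A+D$ on $Q$. Applying (3) to $|p|^2-|q|^2$ gives $\Delta(y)S(y)\lesssim D(S(y)+A+D)$, and we conclude by (4). □

**Theorem 2.** *Let $\delta>0$ be sufficiently small and $\eta\ge0$. Suppose that $f,g\in\mathcal F^s$ are consistent with the same samples on a $\delta$-dense subset of $M$. If $\mathbb K=\mathbb R$ or $s\le1$, then $d_\infty(f,g)\lesssim\delta^s+\eta$. If $\mathbb K=\mathbb C$ and $s>1$, then*
$$d_\infty(f,g)\lesssim\delta^s+\eta+\sqrt{\delta(\delta^s+\eta)}.$$

*Proof.* In each chart the sampling set is $\theta_0r$-dense in every cube of half-side $r=C\delta$ centered in $[0,1]^d$, if $C$ is a large constant. On such a cube $A\lesssim r^{\min\{s,1\}}$. Now apply Lemmas 2 and 1. □

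## III. Sampling along lines

In this section $\mathbb K=\mathbb C$ and $s>1$. Near a zero with nonvanishing gradient, the loss in Theorem 2 is confined to a thin neighborhood of a hypersurface. Our plan is to sample finely on a coarse family of lines crossing this hypersurface, and to show that the information propagates between the lines.

We need the following theorem of Cartwright [9, Chapter 2]. If $h(\lambda)=\sum a_j\lambda^j$ takes each value at most $\nu$ times in the unit disc, then
$$|h(\lambda)|\le C_\nu(1-|\lambda|)^{-2\nu}\max_{j\le\nu}|a_j|.\tag{5}$$
By the open mapping theorem, it does not matter whether the hypothesis counts multiplicity. The idea of controlling algebraic functions through their valency comes from [15].

**Lemma 3.** *Let $B\subseteq\mathbb C^j$ be an open ball centered at $0$, and let $\nu\ge1$. Let $\mathcal H$ be the set of holomorphic functions on $B$ which, on each complex line through $0$, are either constant or take each value at most $\nu$ times. There is $\theta>0$ with the following property. If $Y\subseteq B\cap\mathbb R^j$ and each real point of $\frac12B$ is within $\theta$ of $Y$, then for all $h_1,h_2\in\mathcal H$,*
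$$\min\{|h_1(0)|,|h_2(0)|\}\le\theta^{-1}\sup_Y\min\{|h_1|,|h_2|\}.$$

*Proof.* Put $\|h\|=\sup_{\frac12B}|h|$. By Cauchy's estimates and (5), the functions in $\mathcal H$ with $\|h\|=1$ are locally uniformly bounded on $B$. They form a normal family, and every limit has norm one.

We claim that for some $\theta>0$, all such normalized $h_1,h_2$ and all $Y$ as in the statement satisfy $\sup_Y\min\{|h_1|,|h_2|\}\ge\theta$. Otherwise, letting $\theta\to0$ along a subsequence gives two nonzero holomorphic functions whose product vanishes on $\frac12B\cap\mathbb R^j$, which is impossible.

For arbitrary nonzero $h_1,h_2\in\mathcal H$, the claim gives $\sup_Y\min\{|h_1|,|h_2|\}\ge\theta\min\{\|h_1\|,\|h_2\|\}$. This implies the lemma. □

The next estimate is linear in $D$, with no square root, and it is the main step of the paper.

**Lemma 4.** *Let $d\ge2$ and $m\ge1$. There are $\tau,\theta\in(0,1)$ and $C>0$, depending only on $d$ and $m$, such that the following holds. Let $p,q$ be complex polynomials in $d$ variables of degree at most $m$. Suppose that their coefficients of degree one have modulus at most $1$, their coefficients of higher degree have modulus at most $\tau$, and $|\partial_1p(0)|=1$. If $Y\subseteq[-1,1]^{d-1}$ is $\theta$-dense and $\Delta_{p,q}\le D$ on $[-1,1]\times Y$, then $\Delta_{p,q}(0)\le CD$.*

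*Proof.* Write $x=(t,x')$, and put $p^\#(x)=\overline{p(\bar x)}$. The polynomial $P=pp^\#-qq^\#$ equals $|p|^2-|q|^2$ on $\mathbb R^d$. Let $S=S_{p,q}(0)$ and take $\theta\le\theta_0$. By (3) and the equivalence of norms in finite dimensions,
$$|P|+|\partial_1P|\le C_1D(S+1)\tag{6}$$
on the closed unit polydisc.

Let $\sigma=\min\{1/32,1/(8C_1)\}$. If $S\ge\sigma$, then $\Delta(0)=|P(0)|/S\lesssim D$. If $S<\sigma\le D$, then $\Delta(0)\le S\le D$. We may thus assume that $S,D<\sigma$.

*Step 1: Locating the roots.* Choose $\tau$ so that, for each of $p$ and $q$, the moduli of the coefficients of degree at least two sum to at most $1/32$. Then $|p(1,0)|\ge15/16$, while $|P(1,0)|\le1/4$ by (6). Hence $|q(1,0)|\ge3/4$, and so $|\partial_1q(0)|\ge1/2$.

Let $B\subseteq\mathbb C^{d-1}$ be the ball of radius $1/(16d)$ about $0$. For $x'\in B$ and $|t|\le1$,
$$|p(t,x')-t\,\partial_1p(0)|\le\tfrac18,\qquad|q(t,x')-t\,\partial_1q(0)|\le\tfrac18.$$
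By Rouché's theorem, $p(\cdot,x')$ and $q(\cdot,x')$ each have exactly one zero in the unit disc, counted with multiplicity. These zeros $z(x')$ and $\zeta(x')$ are holomorphic on $B$ and have modulus at most $1/4$. The quotients $p/(t-z)$ and $q/(t-\zeta)$ have no zeros in the disc, and have modulus between $3/10$ and $3/2$ on its boundary. Therefore
$$|p(t,x')|\asymp|t-z(x')|,\qquad|q(t,x')|\asymp|t-\zeta(x')|\qquad(|t|\le1).\tag{7}$$

For real $x'\in B$, let $\mu(x')$ be the smaller of $|z-\zeta|$ and $|z-\bar\zeta|$. The larger of these numbers lies between $\max\{\mu,|\operatorname{Im}z|\}$ and $\mu+2|\operatorname{Im}z|$. Since $P=-qq^\#$ at $(z,x')$, (7) gives
$$|P(z,x')|\asymp\mu\,(\mu+|\operatorname{Im}z|).\tag{8}$$

*Step 2: Comparing the roots on the lines.* Let $x'\in Y\cap B$. At the real point $(\operatorname{Re}z,x')$, the hypothesis and (7) give
$$|P|\le D(2|p|+D)\lesssim D(D+|\operatorname{Im}z|).$$
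The derivative bound in (6) shows that the same estimate holds at $(z,x')$. By (8), $\mu(\mu+|\operatorname{Im}z|)\lesssim D(D+|\operatorname{Im}z|)$. Hence $\mu\lesssim D$ on $Y\cap B$.

*Step 3: Passing between the lines.* Put $h_1=z-\zeta$ and $h_2=z-\zeta^\#$, where $\zeta^\#(x')=\overline{\zeta(\overline{x'})}$. On real points, $\mu=\min\{|h_1|,|h_2|\}$. We check that $h_1$ and $h_2$ satisfy the hypothesis of Lemma 3 with $\nu=2m^2$.

Fix a complex line $x'=\lambda\omega$. Both $p(t,\lambda\omega)$ and $q(t,\lambda\omega)$ have positive degree in $t$. Let $R(\lambda,\xi)$ be the resultant in $t$ of $p(t,\lambda\omega)$ and $q(t-\xi,\lambda\omega)$. Its degree in $\lambda$ is at most $2m^2$. It is not the zero polynomial, because for generic $\lambda$ it vanishes only when $\xi$ is a difference of two roots. Also, $R(\lambda,h_1(\lambda\omega))=0$.

Suppose that $h_1$ is nonconstant on the line, and let $\xi_0\in\mathbb C$. Divide $R$ by the largest possible power of $\xi-\xi_0$. The quotient $R_1$ still vanishes on the graph of $h_1$, and $R_1(\cdot,\xi_0)\not\equiv0$. Thus $h_1=\xi_0$ at no more than $2m^2$ points of the line. The same argument with $q^\#$ in place of $q$ applies to $h_2$.

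For small enough $\theta$, Lemma 3 and Step 2 now give $\mu(0)\lesssim D$. By (6), (8), and (7),
$$\Delta(0)S=|P(0)|\lesssim|P(z(0),0)|+D|z(0)|\lesssim D(D+|z(0)|)\lesssim D(D+S).$$
We conclude by (4). □

For $0\le\eta\le\varepsilon$ we introduce three lengths, reading division by zero as $\infty$:
$$\ell=\varepsilon^{1/s},\qquad w=\min\{\varepsilon^{2/(s+1)},\varepsilon^2/\eta\},\qquad\rho=\min\{\varepsilon^{2/(s+2)},\varepsilon/\sqrt\eta\}.\tag{9}$$
The right side of (1) is comparable to $\ell^{-d}+\ell^{1-d}w^{-1}+\rho^{-d}$.

**Theorem 3.** *Let $s>1$, let $\varepsilon>0$ be sufficiently small, and let $0\le\eta\le\varepsilon$. There is a set of $O(\ell^{1-d}w^{-1}+\rho^{-d})$ points of $M$ such that any $f,g\in\mathcal F^s$ consistent with the same samples on this set satisfy $d_\infty(f,g)\lesssim\varepsilon$.*

*Proof.* We work in one chart. Fix a small constant $\theta_1>0$. Let $\Gamma(r,t)$ be the set of points of $\Omega$ which have some coordinate in $\theta_1t\mathbb Z$ and all other coordinates in $\theta_1r\mathbb Z$. It has $O(r^{1-d}t^{-1})$ points. They lie on axis-parallel lines with spacing $\theta_1r$, which we call the *$r$-lines*.

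If $d=1$ or $s\le2$, let $\mathcal R=\{\ell\}$. Otherwise $\rho\le\ell$, and we let $\mathcal R$ consist of the numbers $2^{-j}\ell\ge\rho$ with $j=0,1,\dots$. Put $G_\ell=1$, put $G_r=r$ for $r\in\mathcal R\setminus\{\ell\}$, and define
$$w_r=\min\{(\varepsilon^2/G_r)^{1/(s+1)},\ \varepsilon^2/(G_r\eta)\}.$$
Then $w_\ell=w$, and for every $r\in\mathcal R$,
$$w_r\le r,\qquad G_rw_r(w_r^s+\eta)\le2\varepsilon^2.\tag{10}$$
The first inequality follows from $s>1$ when $r=\ell$, and from $r\ge\rho$ otherwise. We sample on $\bigcup_{r\in\mathcal R}\Gamma(r,w_r)$. When $d\ge2$ and $s>2$, we also sample on $\Gamma(\rho,\rho)$.

*Counting the points.* The scale $\ell$ contributes $O(\ell^{1-d}w^{-1})$ points, and $\Gamma(\rho,\rho)$ contributes $O(\rho^{-d})$. The other scales occur only for $d\ge2$ and $s>2$. They contribute at most a constant times
$$\sum_{r\in\mathcal R}r^{1-d}(r/\varepsilon^2)^{1/(s+1)}+\eta\varepsilon^{-2}\sum_{r\in\mathcal R}r^{2-d}.$$
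The first sum is geometric, and is $O(\rho^{-d})$ because $\rho^{s+2}\le\varepsilon^2$. For $d\ge3$, the second term is $O(\rho^{-d})$ because $\eta\varepsilon^{-2}\le\rho^{-2}$. For $d=2$, we have $\rho\ge\sqrt\varepsilon$, so $|\mathcal R|\lesssim\log(1/\varepsilon)\lesssim\ell^{-1}$. The second term is then $O(\ell^{-1}w^{-1})$.

*Estimating the error.* Let $u,v\in U^s$ satisfy $\Delta_{u,v}\le2\eta$ at the sampling points. Fix $y\in[0,1]^d$, and let $Q_r$ be the cube of half-side $r$ about $y$. We first observe that for $r\in\mathcal R$,
$$|\nabla u|+|\nabla v|\lesssim G_r\text{ on }Q_{2r}\quad\Longrightarrow\quad\Delta_{u,v}\lesssim\varepsilon\text{ on the $r$-lines within }Q_r.\tag{11}$$
To see this, apply Lemma 2 to a segment of half-length $w_r$ in such a line. Here $A\lesssim G_rw_r$ and $D=w_r^s+\eta\le2\varepsilon$, so $DA\lesssim\varepsilon^2$ by (10). The hypothesis of (11) always holds for $r=\ell$. This completes the proof when $d=1$.

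Let $d\ge2$. Let $p,q$ be the Taylor polynomials of $u,v$ at $y$, and let $G$ be the largest modulus of a first partial derivative of $u$ or $v$ at $y$. By symmetry we may assume $G=|\partial_1u(y)|$. Let $\tau$ be as in Lemma 4. There are three cases.

- Suppose $s\le2$. Take $r=\ell$. If $G=0$, then $p$ and $q$ are constant, and (11) gives $\Delta_{u,v}(y)\lesssim\varepsilon$.
- Suppose $s>2$ and $\tau G<2\rho$. Since the second derivatives are bounded, $u$ and $v$ have oscillation $O(\rho^2)$ on $Q_\rho$. We have $\rho^s+\eta\le2\varepsilon$ and $\rho^2(\rho^s+\eta)\le2\varepsilon^2$. Lemma 2, applied with $\Gamma(\rho,\rho)$, gives $\Delta_{u,v}(y)\lesssim\varepsilon$.
- Suppose $s>2$ and $\tau G\ge2\rho$. Take the largest $r\in\mathcal R$ with $r\le\tau G$. If $r<\ell$, then $G<2r/\tau$, so the gradients are $O(r)$ on $Q_{2r}$. Hence (11) applies for this $r$.

It remains to treat the first case with $G>0$ and the third case. In both, (11) and $r^s\le\varepsilon$ show that $\Delta_{p,q}\lesssim\varepsilon$ on the $r$-lines within $Q_r$. Consider the polynomials
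$$\frac{p(y+rx)}{Gr},\qquad\frac{q(y+rx)}{Gr}.$$
Their coefficients of degree at least two vanish if $s\le2$, and have modulus at most $r/G\le\tau$ if $s>2$. For small $\theta_1$, they therefore satisfy Lemma 4 with $D=O(\varepsilon/(Gr))$. Scaling back gives $\Delta_{u,v}(y)=\Delta_{p,q}(y)\lesssim\varepsilon$. Lemma 1 completes the proof. □

## IV. Adaptive sampling

We continue to assume $\mathbb K=\mathbb C$ and $s>1$, so that $m\ge1$. An adaptive method can spend its extra samples only where a coefficient function nearly vanishes relative to its local size. We first show that such places are rare.

Let $0\le\eta\le\varepsilon\le1$. Partition $[0,1]^d$ into closed dyadic cubes $Q$ of side $h$, where $\ell/2<h\le\ell$. For $u\in U^s$, put
$$R_Q=\frac{\max_Q|u|+\varepsilon}{\min_Q|u|+\varepsilon}.$$
The Brudnyi–Ganzburg inequality [4] states that a real polynomial $P$ of degree at most $j$ satisfies $\|P\|_K\le(4d|K|/|Z|)^j\sup_Z|P|$ for every convex body $K\subseteq\mathbb R^d$ and every $Z\subseteq K$ of positive measure. Applied to $|p|^2$, where $p\ne0$ is complex of degree at most $m$, it gives
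$$|\{x\in K:|p(x)|\le t\|p\|_K\}|\le4d\,t^{1/m}|K|.\tag{12}$$

**Lemma 5.** *With $\gamma=1/(2sm)$, we have $\sum_QR_Q^\gamma\lesssim h^{-d}$ for every $u\in U^s$.*

*Proof.* Choose $C_2\ge1$ so that the Taylor error on any dyadic cube of side $t$ is at most $C_2t^s/8$. Let $L\ge1$ be a power of two. We claim that at most $O(L^{-1/m}h^{-d})$ cubes satisfy $R_Q\ge C_2L^s+4$. There are no such cubes if $Lh>1$, because $R_Q\le1+1/\varepsilon\le1+h^{-s}$.

Suppose $Lh\le1$, and let $Q$ be such a cube. Then $\|u\|_Q\ge4\min_Q|u|$ and $\|u\|_Q\ge C_2L^s\varepsilon$. Let $K\supseteq Q$ be the dyadic cube of side $Lh$, and let $p$ be the Taylor polynomial of $u$ at its center. We have $|u-p|\le\|u\|_Q/8$ on $Q$. Thus $p\neq0$, the oscillation of $|p|$ on $Q$ is at least $\|u\|_Q/2$, and $\|p\|_Q\le9\|u\|_Q/8$.

Markov's inequality bounds this oscillation by $O(L^{-1}\|p\|_K)$. Hence $\|p\|_Q\lesssim L^{-1}\|p\|_K$. By (12), such cubes fill a proportion $O(L^{-1/m})$ of $K$, which proves the claim. Summing over $L$ gives
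$$\sum_QR_Q^\gamma\lesssim h^{-d}\Big(1+\sum_LL^{s\gamma-1/m}\Big)\lesssim h^{-d}.\qquad\square$$

Now fix a coefficient function $u$ and a cube $Q$. There is a known number $\varepsilon_1\asymp\varepsilon$ such that every sample of $|u|$ in $Q$ is within $\varepsilon_1$ of the value of $|p_Q|$, where $p_Q$ is the Taylor polynomial of $u$ at the center of $Q$.

At any stage, let $\mathcal P$ be the set of complex polynomials of degree at most $m$ whose moduli fit, to within $\varepsilon_1$, all samples taken so far for this $u$ and $Q$. This set is determined by the data and contains $p_Q$. Put
$$\operatorname{diam}\mathcal P=\sup_{p,q\in\mathcal P}\|\Delta_{p,q}\|_Q.$$
Let $n_0$ be the dimension of the space $V$ of real polynomials of degree at most $2m$.

**Lemma 6.** *Suppose that $\operatorname{diam}\mathcal P\le e$ and $\varepsilon_1\le b\le e$. Knowing $\mathcal P$, one can choose at most $n_0(17e^2/b^2)^{n_0}$ points of $Q$ so that, after they are sampled, $\operatorname{diam}\mathcal P\le12n_0\sqrt{\varepsilon_1b}$.*

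*Proof.* We use the classical weighted Fekete points. Given a positive continuous weight $W$ on $Q$ and a basis $(P_i)$ of $V$, choose $x_1,\dots,x_{n_0}\in Q$ maximizing $|\det(P_i(x_j)/W(x_j))|$. Cramer's rule gives
$$\|P/W\|_Q\le n_0\max_j|P(x_j)|/W(x_j)\qquad(P\in V).\tag{13}$$

Fix $p_0\in\mathcal P$ and put $W_0=|p_0|+e$. In the norm $\|P/W_0\|_Q$ on $V$, the set $\{|p|^2:p\in\mathcal P\}$ lies in the ball of radius $2e$ about $|p_0|^2$. Let $\lambda=b^2/(4e)$. By volume comparison, this set has a $\lambda$-net $(|p_j|^2)$ with $p_j\in\mathcal P$ and with at most $(1+4e/\lambda)^{n_0}\le(17e^2/b^2)^{n_0}$ members.

For each $p\in\mathcal P$ there is thus a $j$ with $\Delta_{p,p_j}S_{p,p_j}\le\lambda W_0\le\lambda(S_{p,p_j}+2e)$ on $Q$. By (4),
$$\Delta_{p,p_j}\le\lambda+\sqrt{2\lambda e}\le b.$$

Sample at the Fekete points of each of the weights $W_j=|p_j|+b$. Let $p,q$ be consistent with both the old and the new data, and choose $j$ for $p$ as above. At the Fekete points of $W_j$ we have $\Delta_{p,q}\le2\varepsilon_1$ and $S_{p,q}\le4W_j$. By (13), throughout $Q$,
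$$\Delta_{p,q}S_{p,q}\le8n_0\varepsilon_1W_j\le8n_0\varepsilon_1(S_{p,q}+2b).$$
Now (4) gives $\Delta_{p,q}\le8n_0\varepsilon_1+4\sqrt{n_0\varepsilon_1b}\le12n_0\sqrt{\varepsilon_1b}$. □

**Theorem 4.** *Let $s>1$ and $0\le\eta\le\varepsilon\le1$, with $\varepsilon>0$. There is an adaptive method which, for every $f\in\mathcal F^s$ and all admissible noise, takes $O(\varepsilon^{-d/s})$ samples and has error $O(\varepsilon)$. Its number of rounds depends only on $d$ and $s$.*

*Proof.* We treat all charts, coefficient functions, and cubes in parallel. In the first round, sample $O(1)$ points of $Q$ for which (3) holds. For $q\in\mathcal P$, applying (3) to $|q|^2$ gives $\|q\|_Q\lesssim\|u\|_Q+\varepsilon$. Applying it to $|p_Q|^2-|q|^2$ then gives
$$\Delta_{p_Q,q}\,(S_{p_Q,q}+\varepsilon)\lesssim\varepsilon(\|u\|_Q+\varepsilon)\quad\text{on }Q.$$
Since $|p_Q|+\varepsilon\gtrsim\min_Q|u|+\varepsilon$, the observable number $e_1=\max\{\varepsilon_1,\operatorname{diam}\mathcal P\}$ satisfies $e_1\lesssim\varepsilon R_Q$.

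Choose $T$ with $2n_0\,2^{1-T}\le\gamma$. For $t=1,\dots,T-1$, apply Lemma 6 with $b=e=e_t$, and set $e_{t+1}=12n_0\sqrt{\varepsilon_1e_t}$. Each of these rounds uses $O(1)$ points in $Q$. By induction,
$$e_T/\varepsilon_1\le(12n_0)^2(e_1/\varepsilon_1)^{2^{1-T}}\lesssim R_Q^{2^{1-T}}.$$
In the last round, apply Lemma 6 with $e=e_T$ and $b=\varepsilon_1$. This uses $O(R_Q^\gamma)$ points and leaves $\operatorname{diam}\mathcal P\lesssim\varepsilon$. By Lemma 5, the total number of samples is $O(h^{-d})=O(\varepsilon^{-d/s})$.

Return any $g\in\mathcal F^s$ consistent with all the data. The Taylor polynomials of corresponding coefficient functions of $f$ and $g$ lie in the same final set $\mathcal P$. Their moduli therefore differ by $O(\varepsilon)$ on each cube, and Lemma 1 gives $d_\infty(f,g)\lesssim\varepsilon$. □

## V. Lower bounds and examples

We now show that each length in (9) is forced by a pair of sections which the samples cannot distinguish.

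Fix one chart $\kappa$. Choose a smooth section $\psi$ supported in the image of the interior of $\Omega$, with $\|\psi\|\le1$ everywhere and $\|\psi\|=1$ on $\kappa([0,1]^d)$. If $u,v$ have Hölder norms of order $s$ bounded by a fixed constant, then $c_0u\psi$ and $c_0v\psi$ lie in $\mathcal F^s$ for a fixed $c_0\in(0,1]$.

If moreover $\Delta_{u,v}\le2\eta$ at all sampling points in the chart, then the averages of the magnitudes of these two sections are admissible data for both. On one of the two sections, any method then has error at least
$$\tfrac12c_0\max_{[0,1]^d}\Delta_{u,v}.\tag{14}$$

In each dimension $j$, let $\varphi$ denote a smooth function with values in $[0,1]$ which is supported in $(-1,1)^j$ and equals $1$ near $0$. For $j=0$ we set $\varphi=1$.

**Proposition 1.** *There is $c>0$ such that the following hold for sufficiently small $\varepsilon>0$ and $0\le\eta\le\varepsilon$. Every method, adaptive or not, with at most $c\ell^{-d}$ samples has worst-case error at least $c\varepsilon$. If $\mathbb K=\mathbb C$ and $s>1$, the same is true of every method with at most $c\max\{\ell^{1-d}w^{-1},\rho^{-d}\}$ points fixed in advance.*

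*Proof.* For the first claim, run the method on data which are identically zero. It misses an open cube in $[0,1]^d$ with half-side $\ell$ and some center $y$. The functions $u=0$ and $v=\varepsilon\varphi((x-y)/\ell)$ have bounded Hölder norms and produce the same run. Apply (14).

For the second claim, counting disjoint boxes shows that the points miss an open box in $[0,1]^d$, with some center $y$, of one of the following two types.

- The box has half-sides $w,\ell,\dots,\ell$. In this case put
$$b=x_1-y_1,\qquad a=\varepsilon\varphi((x'-y')/\ell),\qquad\chi=1-\varphi(b/w).$$
- The box is a cube of half-side $\rho$. In this case put
$$b=|x-y|^2,\qquad a=\varepsilon,\qquad\chi=1-\varphi((x-y)/\rho).$$

In both cases $a$ and $b$ have bounded Hölder norms.

Suppose that the minimum defining $w$, or respectively $\rho$, is attained by its first entry. Define
$$u=b+\frac{\chi a^2}{b},\qquad v=b-\frac{\chi a^2}{b}+2\mathrm ia.\tag{15}$$
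The quotient is smooth, because $\chi$ vanishes near the zeros of $b$. For the first box it equals $\varepsilon^2/w$ times a fixed function of $(b/w,(x'-y')/\ell)$, all of whose derivatives are bounded. As $w\le\ell$, its Hölder norm is $O(\varepsilon^2w^{-1-s})=O(1)$. For the cube, the same scaling gives the bound $O(\varepsilon^2\rho^{-2-s})=O(1)$. Finally,
$$|v|^2-|u|^2=4a^2(1-\chi),$$
which vanishes outside the box.

If instead the minimum is attained by its second entry, define
$$u=b,\qquad v=b+2\mathrm ia.\tag{16}$$
At each point outside the box, either $a=0$ or $|b|\ge\varepsilon^2/\eta$. In the latter case $\Delta_{u,v}\le2a^2/|b|\le2\eta$.

In all cases $\Delta_{u,v}(y)=2\varepsilon$, and (14) finishes the proof. □

*Proof of Theorem 1.* Suppose first that $0\le\eta\le\varepsilon$. If $\mathbb K=\mathbb R$ or $s\le1$, Theorem 2 with $\delta=\ell$ gives error $O(\varepsilon)$ from $O(\varepsilon^{-d/s})$ fixed points. For $s\le1$, every term in (1) is at most $\varepsilon^{-d/s}$. If $\mathbb K=\mathbb C$ and $s>1$, Theorems 3 and 4 give error $O(\varepsilon)$ with the asserted numbers of samples.

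Proposition 1 gives the matching lower bounds at error $c\varepsilon$. Multiplying $\varepsilon$ by a constant changes each asserted order by at most a constant factor. Rescaling $\varepsilon$ therefore proves the theorem. □

The same examples show that density alone cannot give more than Theorem 2.

**Proposition 2.** *Let $\mathbb K=\mathbb C$ and $s>1$. For sufficiently small $\delta>0$ and $0\le\eta\le\delta$, there is a $\delta$-dense set of $O(\delta^{-d})$ points on which every method has worst-case error at least $c(\delta^{(s+1)/2}+\sqrt{\delta\eta})$.*

*Proof.* Start with a $\delta/2$-dense set of $O(\delta^{-d})$ points. Let $w=c_1\delta$. Move each point in the slab $\{x\in\Omega:|x_1-\frac12|<w\}$ of our chart, in the $x_1$ direction, to the boundary of the slab. For small $c_1$ the set remains $\delta$-dense.

Put $b=x_1-\frac12$ and $\chi=1-\varphi(b/w)$, and let $a$ be the constant $\max\{w^{(s+1)/2},\sqrt{w\eta}\}$. Use (15) if the first entry is the larger, and (16) otherwise. As before, the Hölder norms are bounded and $\Delta_{u,v}\le2\eta$ outside the slab, while $\Delta_{u,v}=2a$ where $b=0$. Apply (14). □

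As an illustration, take exact data on a surface, such as the sphere or the Klein bottle. The table gives the exponent $\alpha$ for which the number of samples is of order $\varepsilon^{-\alpha}$.

| Setting | $s>1$ | $s=2$ | $s=6$ |
|---|---|---|---|
| Real bundle | $2/s$ | $1$ | $1/3$ |
| Complex bundle, adaptive points | $2/s$ | $1$ | $1/3$ |
| Complex bundle, best fixed points | $\max\{\frac1s+\frac2{s+1},\frac4{s+2}\}$ | $7/6$ | $1/2$ |
| Complex bundle, guarantee from density alone | $4/(s+1)$ | $4/3$ | $4/7$ |

In the third row, zeros along curves set the rate for $s<(3+\sqrt{17})/2$, and isolated zeros set it for larger $s$.

We close with two questions. What is the least number of adaptive rounds which attains the order $\varepsilon^{-d/s}$ for a complex bundle? What replaces (1) when the error is measured in $L^p(M)$ for $p<\infty$?
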